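\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DReg}{\textnormal{\textsc{D-Reg}}}
\newcommand{\Scout}{\textnormal{\textsc{Scout}}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\parag}[1]{\vspace{2mm}\noindent\textbf{#1}}

\begin{document}

\title{The Price of Drift in Bandits and MDPs:\\ A Tight Reduction from Dynamic to Stationary Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
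\maketitle

\begin{abstract}
Dynamic regret bounds for non-stationary bandits and Markov decision processes (MDPs) are usually derived one model at a time. The main general reduction needs a base algorithm that is optimistic and already robust to drift. We determine what follows from stationary learnability alone. Take any class of models with observed rewards that can be learned with expected regret $R(n)\ge\sqrt n$ when nothing changes. We turn the learner, as a black box, into an algorithm whose dynamic regret under an unknown Hellinger path length $\Delta\ge1$ is $\Ot(TR(n)/n)$ with $n=(T/\Delta)^{2/3}$. For path length in total variation the same holds with $n=(T/\Delta)^{1/2}$. For every such rate $R$ we construct a class on which neither bound can be improved beyond logarithmic factors, even when $\Delta$ is known. Thus $\sqrt T$ stationary regret always yields $\Delta^{1/3}T^{2/3}$ under Hellinger drift, whereas under the usual variation budget $\Delta^{1/4}T^{3/4}$ can be unavoidable. The reduction keeps additive burn-in costs out of the leading term. For self-concordant bandits and multinomial logit mixture MDPs it therefore gives the optimal order $\Delta^{1/3}T^{2/3}$, without knowledge of $\Delta$ and with a leading term free of the non-linearity constant.
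\end{abstract}

\section{Introduction}

Non-stationary bandits and MDPs describe sequential decisions in an environment whose unknown model changes while it is being learned. Performance is measured by dynamic regret, the loss against the best decision for each round's model. Change is measured by a path length $\Delta$, the sum of the distances between consecutive models.

Old data can be forgotten through sliding windows~\cite{CSZ}, discounting~\cite{RVC} or restarts~\cite{ZZJZ}, and each method has been analyzed model by model. Wang, Zhao and Zhou~\cite{WZZ} recently gave one analysis of discounting for five models: linear bandits, generalized linear bandits, self-concordant bandits (SCB), linear mixture MDPs, and multinomial logit (MNL) mixture MDPs. Their bounds have order $\Delta^{1/4}T^{3/4}$, against a lower bound of order $\Delta^{1/3}T^{2/3}$. In the nonlinear models the bounds are also multiplied by a power of a non-linearity constant, $c_\mu^{-1}$ or $\kappa^{-1}$, which can be exponentially large.

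The most general route to the optimal order is the MASTER reduction of Wei and Luo~\cite{WL}, which does not need to know $\Delta$. Its base algorithm must output optimistic value estimates, and must come with a proof that it tolerates small drift. Each new model thus still needs a non-stationary analysis. Moreover, when the base regret is $C\sqrt T+D$, the burn-in cost $D$ enters the coefficient of $\Delta^{1/3}T^{2/3}$. Since the best stationary analyses move $c_\mu^{-1}$ and $\kappa^{-1}$ into $D$, that progress is largely lost.

All of these models are well understood when they are stationary. This suggests a question that mentions no model at all.
\begin{center}
\emph{If a problem can be learned with regret $R(n)$ when nothing changes, what dynamic regret can be guaranteed under drift?}
\end{center}

\begin{table}[t]
\centering
\caption{Leading terms of dynamic regret for path length at least one, capped at the trivial bound. In the first three rows $\widetilde\Theta$ refers to the worst class with the given stationary regret. The MDP has $K$ episodes of length $H$. No bound in the last column needs the path length as input.}
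\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|c|c}
\hline
\textbf{Setting}&\textbf{Previous Work}&\textbf{This Paper}\\\hline
Regret $C\sqrt T$, Hellinger drift& ---&$\widetilde\Theta(C\Delta^{1/3}T^{2/3})$ [Theorems~\ref{thm:main}, \ref{thm:lower}]\\\hline
Regret $C\sqrt T$, total variation drift&---&$\widetilde\Theta(C\Delta^{1/4}T^{3/4})$ [Theorems~\ref{thm:main}, \ref{thm:lower}]\\\hline
Regret $T^\alpha$, $\alpha\ge1/2$, Hellinger drift&---&$\widetilde\Theta(\Delta^{2(1-\alpha)/3}T^{(1+2\alpha)/3})$ [Theorems~\ref{thm:main}, \ref{thm:lower}]\\\hline
Drifting SCB&$\Ot(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$~\cite{WZZ,LO}&$\Ot(dP_T^{1/3}T^{2/3})$ [Theorem~\ref{thm:scb}]\\
&$\Ot(c_\mu^{-1}dP_T^{1/3}T^{2/3})$~\cite{WL}&\\\hline
Drifting MNL mixture MDP&$\Ot(\kappa^{-1}dH^{7/4}\Delta^{1/4}K^{3/4})$~\cite{WZZ}&$\Ot(dH^2\Delta^{1/3}K^{2/3})$ [Theorem~\ref{thm:mnl}]\\\hline
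\end{tabular}
\end{table}

\parag{Our Results.} We answer the question up to logarithmic factors for all $\Delta\ge1$ and all rates $R$ between $\sqrt n$ and $n$; see Table~\ref{tab}. The answer is
\begin{equation}\label{eq:law}
\frac Tn\,R(n),\qquad\text{where}\quad n=\begin{cases}(T/\Delta)^{2/3}&\text{for path length in Hellinger distance,}\\ (T/\Delta)^{1/2}&\text{for path length in total variation.}\end{cases}
\end{equation}

\emph{(i) Upper bound.} One algorithm, \Scout, attains both bounds with high probability and without knowing $\Delta$. It uses only a bound on the expected regret of its base learner in exactly stationary environments. When $R(n)=C\sqrt n$, it also keeps regret $\Ot(C\sqrt T)$ in the absence of drift.

\emph{(ii) Lower bound.} For every $R$ there is a structured Bernoulli bandit on which \eqref{eq:law} is optimal. In particular, there is a bandit with stationary regret $\sqrt T$ on which every algorithm suffers $\widetilde\Omega(V^{1/4}T^{3/4})$ under the ordinary variation budget $V$ of~\cite{BGZ14}. So the familiar passage from $\sqrt T$ to $V^{1/3}T^{2/3}$ is false in general. This happens even though the best arm and its mean never change.

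\emph{(iii) Nonlinear models.} Under \eqref{eq:law}, a burn-in cost $D$ contributes only $D\Delta^{2/3}T^{1/3}$. We obtain bounds of the optimal order for SCB and MNL mixture MDPs whose leading terms contain neither $c_\mu$ nor $\kappa$. To our knowledge, no bound of order $K^{2/3}$ had been established for the latter model.

Throughout, the sequence of models is chosen in advance and the set of decisions is fixed, as in the applications of~\cite{WL}.

\section{Related Work}

\parag{Linear and Generalized Linear Bandits.} The order $\Delta^{1/3}T^{2/3}$ is minimax for multi-armed bandits~\cite{BGZ14}. For linear bandits, the corrected analyses of windows, discounting and restarts give $\Delta^{1/4}T^{3/4}$~\cite{ZZ}. Hu et al.~\cite{HYZZ} reach the optimal order with changing arm sets and known path length by treating drift as misspecification. Forgetting in generalized linear models is studied in~\cite{FRAC,RFCG,WZZ}, and Lee and Oh~\cite{LO} match the SCB bound of~\cite{WZZ} with constant cost per round. All of the drift bounds for generalized linear models cited here carry a power of $c_\mu^{-1}$ in the leading term. Stationary bounds do not~\cite{FACF,ZXZS}.

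\parag{MDP with Function Approximation.} MNL mixture MDPs were introduced in~\cite{HO}. Li et al.~\cite{LZZZ} moved $\kappa^{-1}$ to an additive term of the stationary regret, and Boudart et al.~\cite{BGR} obtained variance-aware minimax bounds. The drifting version was introduced in~\cite{WZZ}. Our general protocol is that of Foster et al.~\cite{FKQR}. Its fully adversarial version is governed by the convex hull of the model class and can be far harder than the stationary one~\cite{FRSS}. Hence the classical method of restarting an adversarial learner~\cite{BGZ15} is not available in general.

\parag{Sources of Our Techniques.} Randomly placed trials on many time scales originate in~\cite{AGO,CLLW}, and our launch probabilities are those of MASTER~\cite{WL}. The greedy partition of the horizon also appears in~\cite{CLLW,WL}. Zhang~\cite{Zha}, studying switching regret in adversarial multi-armed bandits, separates main rounds from challenge rounds at random and doubles a parameter once enough improvement has been observed. Our counter follows that idea. Arms whose rewards encode the best arm appear in~\cite{AKS,JZ}, and parity secret sharing is classical. Our contribution is the law~\eqref{eq:law}: a reduction that needs neither optimism nor robustness and respects burn-in costs, together with the matching lower bound.

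\section{General Model Classes}\label{sec:general}

\subsection{Problem Setting}

There are a set of decisions and a set of outcomes, and each outcome includes a reward in $[0,1]$. A \emph{model} $M$ assigns to each decision $a$ a distribution $M(a)$ over outcomes, with mean reward $f^M(a)$. A class $\M$ of models is given. In a bandit, a decision is an arm. In an episodic MDP or a bandit with random contexts, a decision is a policy and the outcome contains the trajectory or the context.

A sequence $M_1,\dots,M_T\in\M$ is fixed in advance, with $T\ge2$. In round $t$ the learner picks $a_t$ and sees an outcome drawn from $M_t(a_t)$. With $f_t=f^{M_t}$ and $f_t^*=\sup_af_t(a)$, the dynamic regret is
\[
\DReg_T=\sum_{t=1}^T\big(f_t^*-f_t(a_t)\big).
\]
We write $\tv$ for total variation distance and $\hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\hel^2\le\tv\le\sqrt2\,\hel$. The distance between two models is the supremum over decisions. Define
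\[
\Delta_\hel=\sum_{t<T}\hel(M_t,M_{t+1}),\qquad \Delta_\tv=\sum_{t<T}\tv(M_t,M_{t+1}),\qquad V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty .
\]
Then $V_T\le\Delta_\tv\le\sqrt2\,\Delta_\hel$.

A \emph{rate} is a function $R$ on $[1,\infty)$ such that $R(n)$ is nondecreasing, $R(n)/n$ is nonincreasing, and $\sqrt n\le R(n)\le n$. Our only assumption on $\M$ is the following.

\begin{assumption}\label{ass}
A rate $R$ is known. For each $m\le T$ there is a learner $\Alg_m$ whose expected regret over $m$ rounds is at most $R(m)$ on every constant sequence $M,\dots,M$ with $M\in\M$.
\end{assumption}

Our bounds are expressed through
\[
\Psi(n)=\frac Tn\,R(n),\qquad \Rb=\max_{1\le m\le T}R(m)\sqrt{T/m}.
\]
The function $\Psi$ is nonincreasing, with $\Psi(1)=T$ and $\Psi(n)\le2\Psi(2n)$. Also $R(T)\le\Rb\le T$.

\subsection{Algorithm and Regret Guarantee}

Fix $\delta\in(0,1/2]$, and put $\ell=\lceil64\ln(T/\delta)\rceil$ and $\tau(m)=\ell R(m)$. A \emph{length} is a power of two in $[1,T]$. There are fewer than $\ell$ lengths.

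\parag{Lanes.} Each length owns $\ell$ \emph{lanes}, and there is one more lane, the main lane $0$. Let $\Lambda\le\ell^2$ be the number of lanes. The horizon is cut into \emph{steps} of $\Lambda$ consecutive rounds, and the fewer than $\Lambda$ remaining rounds are played arbitrarily. In each step every lane proposes a decision. The proposals are played in a fresh uniformly random order, and each lane receives its own outcome. Let $r_{s,i}$ be the reward of lane $i$ in step $s$.

\parag{Scouts.} The algorithm runs in epochs, each with a length $n$ as its parameter. For each length $m\le n$, the steps from the start of the epoch onward are cut into consecutive \emph{windows} of $m$ steps. Each window is \emph{scouted} independently with probability
\[
p_m=\frac{R(n)/n}{R(m)/m}\le1 .
\]
In a scouted window, each of the $\ell$ lanes of length $m$ runs an independent fresh copy of $\Alg_m$, called a \emph{scout}. A scout is \emph{recalled} as soon as the main lane has earned over $\tau(m)$ more than the scout since the window began. A scout that completes its window without being recalled files a \emph{report}. The report consists of a \emph{policy}, the empirical distribution of the scout's $m$ decisions, and a \emph{score}, the scout's average reward minus $\sqrt{\ell/m}$.

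\parag{Decision Selection.} In step $s$, consider the reports of the current epoch whose windows lie within the preceding $5\ell n$ steps. Let $\pi_s$ be the policy with the highest score among them, or a fixed decision if there are none. A lane that is not running a scout is \emph{idle} and draws its proposal from $\pi_s$. The main lane is always idle.

\parag{Adaptation.} A scouted window is a \emph{win} if one of its reporting scouts earned at least $\tau(m)$ more than the main lane over the window. Each win adds $R(m)/p_m$ to a counter $G$. When $G$ becomes large, $n$ is halved.

\begin{algorithm}[t]
\caption{\Scout}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, confidence $\delta$, rate $R$, stationary learners $\Alg_m$
\STATE Let $n$ be the largest length with $\Psi(n)\ge\Rb$. Start an epoch with $G=0$
\FOR{each step $s$}
\STATE For each window of length $m\le n$ that starts now, launch its $\ell$ scouts with probability $p_m$
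\STATE Let $\pi_s$ be the policy of the best report from the last $5\ell n$ steps of the epoch
\STATE Collect proposals from the scouts, and from $\pi_s$ for the idle lanes. Play them in random order
\STATE Recall each scout that trails the main lane by more than $\tau(m)$ in its window
\STATE For each scouted window that ends now, file its reports, and add $R(m)/p_m$ to $G$ if it is a win
\IF{$G>125\,\ell^3\Psi(n)$ and $n>1$}
\STATE Discard all scouts and reports. Start a new epoch with $n\leftarrow n/2$ and $G=0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} summarizes the procedure. It holds at most $\ell^2$ copies of the base learner at a time. Apart from bookkeeping, each round costs one call to a copy or one draw from a stored list of decisions.

\begin{theorem}\label{thm:main}
Let $n_\hel=\min\{T,(T/\Delta_\hel)^{2/3}\}$ and $n_\tv=\min\{T,(T/\Delta_\tv)^{1/2}\}$. Under Assumption~\ref{ass}, for every sequence of models in $\M$, with probability at least $1-\delta$, \Scout\ satisfies
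\[
\DReg_T\le c\,\ell^7\Big(\min\big\{\Psi(n_\hel),\Psi(n_\tv)\big\}+\Rb\Big),
\]
where $c$ is an absolute constant. Moreover, $\Rb\le\Psi(T^{2/3})$, so the last term is absorbed when the path length is at least one. If $R(n)/\sqrt n$ is nondecreasing, then $\Rb=R(T)$ and it is always absorbed.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Most stationary bounds have the following form.

\begin{corollary}\label{cor}
If the learners have expected stationary regret at most $C\sqrt m+D$, with known $C\ge1$ and $D\ge0$, then with probability at least $1-\delta$,
\[
\DReg_T=\Ot\Big(C\Delta_\hel^{1/3}T^{2/3}+D\Delta_\hel^{2/3}T^{1/3}+(C+\sqrt D)\sqrt T\Big).
\]
\end{corollary}

No structure is required of the learner. It may be based on elimination, on posterior sampling, or on the estimation-to-decisions method of~\cite{FKQR}.

\subsection{Analysis Framework}

The analysis separates two effects of drift. Drift can mislead the base learner, and it can make a good policy stale. The first effect is captured by the following notion.

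\begin{definition}
An interval $I$ of rounds is \emph{tame} if, for all $m$ and all $t_1<\dots<t_m$ in $I$, the learner $\Alg_m$ run against $M_{t_1},\dots,M_{t_m}$ has dynamic regret at most $5R(m)$ with probability at least $1/2$.
\end{definition}

A learner cannot be misled by a change that no statistical test can detect.

\begin{lemma}\label{lem:tame}
Under Assumption~\ref{ass}, if $\sum_{t\in I}\hel^2(M_t,M)\le1/32$ for some $M\in\M$, then $I$ is tame.
\end{lemma}

Outside tame intervals the base learner may behave arbitrarily badly. The next theorem shows that only the number of tame intervals matters.

\begin{theorem}\label{thm:general}
Suppose $\{1,\dots,T\}$ can be partitioned into $L$ tame intervals. With probability at least $1-\delta$, \Scout\ satisfies $\DReg_T=O(\ell^7U)$, where
\[
U=\Psi(T/L)+\inf_{x\ge1}\big\{\Psi(x)+xV_T\big\}+\Rb .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
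The recall rule limits the cost of a misled scout, so each lane spends $\Ot(\Psi(n))$ on scouting in an epoch. Let $E$ be the regret of the main lane in the epoch. We bound it in two ways.

First, the main lane reuses the \emph{decisions} of scouts. The internal state of a learner may be ruined by a tiny drift, but the value of a list of decisions changes by no more than the variation of the mean rewards. Scores are valid lower bounds whether or not the scout was misled. This gives $E=\Ot(\Psi(n)+LR(n)+nV_T)$ (Lemma~\ref{lem:reports}).

Second, $G$ is an importance-weighted estimate of $E$. Up to logarithmic factors, $G\lesssim E+\Psi(n)$ and $E\lesssim G+\Psi(n)+\Psi(T/L)$ (Lemma~\ref{lem:counter}). By the second inequality, each epoch ends before it has lost much. By the first, together with Lemma~\ref{lem:reports}, $n$ is halved only when it is too large. There are only logarithmically many epochs, so the delay in noticing large regret is paid for logarithmically many times, however large $L$ is. This is what keeps burn-in costs out of the leading term.
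\end{proof}

\begin{remark}
If the base learner is robust, \Scout\ benefits automatically. Suppose $R(n)=\min\{n,C\sqrt n\}$ and every interval $I$ on which the mean rewards have variation at most $C/\sqrt{|I|}$ is tame. The greedy partition of Appendix~\ref{app:main} gives $L=O(1+(V_T/C)^{2/3}T^{1/3})$. Theorem~\ref{thm:general} then gives $\Ot(C^{2/3}V_T^{1/3}T^{2/3}+C\sqrt T)$, which is the drift bound of MASTER without optimism. The next section shows that $C$ cannot be improved to $C^{2/3}$ without robustness.
\end{remark}

\section{Lower Bound}\label{sec:lower}

\subsection{Problem Setting}

Fix a rate $R$. For integers $q\ge4$ and $n\ge1$, put
\[
\varepsilon=\frac1{16q^2n},\qquad N=36q^4n,\qquad \gamma=\frac{R(N)}N .
\]
Then $1\ge\gamma\ge N^{-1/2}\ge2\varepsilon$. A model with \emph{label} $(q,n)$ is given by a matrix $u\in\{0,1\}^{q\times q}$. Its \emph{secret} $z\in\{0,1\}^q$ is the vector of row parities, $z_i=u_{i1}\oplus\dots\oplus u_{iq}$. The arms are the positive integers, and rewards are Bernoulli.
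\begin{itemize}
\item The first $2^q$ arms are \emph{candidates} $a\in\{0,1\}^q$, with mean $\gamma\,\mathbf 1\{a=z\}$.
\item The next $2q^2$ arms are \emph{probes} $(i,j,y)$ with $i,j\le q$ and $y\in\{0,1\}$, with mean $\varepsilon\,\mathbf 1\{u_{ij}=y\}$.
\item All other arms have mean $0$.
\end{itemize}
An outcome consists of the reward and the label. Let $\M_R$ be the class of all these models. The label only serves to let one class work for all $T$ and $\Delta$; each hard instance has a single label.

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
For every rate $R$, the class $\M_R$ has a learner with expected stationary regret at most $R(m)$ for all $m$. There is an absolute constant $c>0$ such that the following holds for all $T\ge2$, all $\Delta\in[1,T]$ and every algorithm, which may depend on $T$ and $\Delta$.
\begin{enumerate}
\item Some sequence in $\M_R$ with $\Delta_\hel\le\Delta$ has $\E[\DReg_T]\ge c\,\Psi\big((T/\Delta)^{2/3}\big)/\log^4T$.
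\item Some sequence in $\M_R$ with $V_T=\Delta_\tv\le\Delta$ has $\E[\DReg_T]\ge c\,\Psi\big((T/\Delta)^{1/2}\big)/\log^4T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A stationary learner reads $u$ through the probes and computes $z$. In the hard sequence, $z$ stays fixed while $u$ is redrawn every $n$ rounds. This costs little drift, because probes rarely pay. But the learner never reads a whole row before it is redrawn, so it learns nothing about $z$. Theorems~\ref{thm:main} and~\ref{thm:lower} together establish~\eqref{eq:law}.

\begin{remark}
The term $\Rb$ in Theorem~\ref{thm:main} cannot always be replaced by $R(T)$, by an argument in the style of~\cite{GM}. Let $D=\sqrt T$ be an integer. Take noiseless arms $0,\dots,D$, where arm $0$ pays $1/2$, at most one other arm pays $1$, and the rest pay $0$. Trying each arm once achieves the rate $R(m)=\min\{m,\max\{D,\sqrt m\}\}$, so $R(T)=\sqrt T$.

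Suppose an algorithm has expected regret at most $B\ge D$ when no arm pays $1$. It then pulls arms $1,\dots,D$ at most $2B$ times in expectation. Cut the horizon into $p=\lceil4B/D\rceil$ nearly equal pieces. Some arm is pulled in some piece with probability at most $1/2$. If that arm pays $1$ during that piece only, the expected regret is at least $\lfloor T/p\rfloor/4$. For $B=\Ot(\sqrt T)$ this is $\widetilde\Omega(T)$, although $\Delta_\hel\le2$ and $\Psi(n_\hel)=O(T^{5/6})$.

The example also shows that the analogue of~\eqref{eq:law} for switches, namely $LR(T/L)$ for $L$ stationary pieces, is false already for $L=3$. The law is specific to drift.
\end{remark}

\section{Self-Concordant Bandits}

\subsection{Problem Setting}

Arms lie in a fixed subset of the unit ball of $\mathbb R^d$. The reward $r\in[0,1]$ of arm $x$ in round $t$ has density proportional to $\exp(r\,x^\top\theta_t)$ with respect to a known measure, where $\|\theta_t\|_2\le S$. Its mean is $\mu(x^\top\theta_t)$, with $|\mu''|\le\mu'$. Let $c_\mu=\inf_{|y|\le S}\mu'(y)$ and $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$. For logistic bandits, $c_\mu^{-1}$ is of order $e^S$. In this section and the next, $\Ot$ also hides polynomial factors in $S$.

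\subsection{Algorithm and Regret Guarantee}

We use the following known result. In the stationary problem there is a learner whose regret over $m$ rounds is $\Ot(d\sqrt m+d^2/c_\mu)$ with probability at least $1-1/m$. This is due to~\cite{FACF} for the logistic link; see~\cite{ZXZS} for a one-pass learner for general self-concordant links.

\begin{theorem}\label{thm:scb}
With this base learner and without knowing $P_T$, \Scout\ satisfies, with probability at least $1-\delta$,
\[
\DReg_T=\Ot\Big(dP_T^{1/3}T^{2/3}+c_\mu^{-1}d^2P_T^{2/3}T^{1/3}+c_\mu^{-1/2}d\sqrt T\Big).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:expfam}, with sufficient statistic $rx$, gives $\Delta_\hel\le P_T$. Apply Corollary~\ref{cor}.
\end{proof}

For fixed $d$ and $c_\mu$, the first term dominates when $1\le P_T=o(T)$. Its order in $P_T$ and $T$ is optimal, since logistic bandits contain the two-armed Bernoulli instances of~\cite{BGZ14}. The last term matches the near-stationary bound of~\cite{WZZ}.

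\section{Multinomial Logit Mixture MDP}

\subsection{Problem Setting}

There are $K$ episodes of $H$ stages, finitely many states and actions, and a fixed initial state. At stage $h$ of episode $k$, action $a$ in state $s$ earns the observed reward $\phi(s,a)^\top\theta_h^k\in[0,1]$. The next state is drawn from a known reachable set $\mathcal S_h(s,a)$ with probability
\[
p_{w_h^k}(s'\mid s,a)\ \propto\ \exp\big(\psi(s'\mid s,a)^\top w_h^k\big).
\]
The features $\phi,\psi\in\mathbb R^d$ are known and have norm at most $1$. The unknown parameters have norm at most $S$, where $S\ge1$. As in~\cite{HO,WZZ}, we assume $p_w(s'\mid s,a)\,p_w(s''\mid s,a)\ge\kappa$ for all reachable $s',s''$ and all $\|w\|_2\le S$. Both rewards and transitions drift, with
\[
\Delta=\sum_{k<K}\sum_{h=1}^H\big(\|\theta_h^{k+1}-\theta_h^k\|_2+\|w_h^{k+1}-w_h^k\|_2\big).
\]
The dynamic regret $\DReg_K$ sums, over episodes, the optimal value minus the value of the policy played.

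\subsection{Algorithm and Regret Guarantee}

We treat an episode as a round and a policy as a decision. Noiseless rewards are not continuous in Hellinger distance, so we add noise. Each observed reward $r_h$ is replaced by a bit $y_h\sim\mathrm{Bernoulli}(1/4+r_h/2)$. The outcome consists of the states, actions and bits, and its reward is $H^{-1}\sum_hy_h$. The base learner is optimistic maximum likelihood~\cite{LCSJ}, described in Appendix~\ref{app:mnl}.

\begin{theorem}\label{thm:mnl}
With this base learner and without knowing $\Delta$, \Scout\ satisfies, with probability at least $1-\delta$,
\[
\DReg_K=\Ot\Big(dH^2\Delta^{1/3}K^{2/3}+\kappa^{-1}d^2H^2\Delta^{2/3}K^{1/3}+\kappa^{-1/2}dH^2\sqrt K\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mnl}. The order $\Delta^{1/3}K^{2/3}$ is optimal, because the first transition can simulate a two-armed Bernoulli bandit. Compared with~\cite{WZZ}, the leading term has the optimal order and no $\kappa^{-1}$, at the cost of a factor $H^{1/4}$. Their result allows the initial state to vary arbitrarily, and ours does not. We make no claim of computational efficiency for this base learner.

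\section{Conclusion}

The stationary regret of a problem determines a guarantee on its dynamic regret, given by~\eqref{eq:law}. One algorithm achieves this guarantee without knowing the drift, and no better guarantee follows from stationary regret alone. For a new model it therefore suffices to prove a stationary bound and to compute a Hellinger distance.

The law is tight over classes, and particular classes can do better; we do not claim that the powers of $d$ and $H$ above are optimal. The logarithmic factors are large and have not been optimized. \Scout\ is not a discounting method, so it does not settle whether the discount factor in~\cite{WZZ} can be tuned optimally online. It also remains to find the law for rates below $\sqrt n$, and for arbitrary rates when contexts are chosen by an adversary.

\appendices

\section{Analysis of \Scout}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:tame}}

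Fix $t_1<\dots<t_m$ in $I$. Let $P$ be the law of the decisions and outcomes of $\Alg_m$ against $M_{t_1},\dots,M_{t_m}$, and let $Q$ be their law against $M,\dots,M$. Lemma~\ref{lem:chain} gives $\hel^2(P,Q)\le1/32$, so $\tv(P,Q)\le1/4$.

Let $X\ge0$ be the regret of the $m$ decisions as evaluated in the model $M$. Markov's inequality gives $Q(X>4R(m))\le1/4$, hence $P(X>4R(m))\le1/2$. The dynamic regret of the same decisions differs from $X$ by at most
\[
2\sum_{i=1}^m\tv(M_{t_i},M)\le2\sqrt2\sum_{i=1}^m\hel(M_{t_i},M)\le2\sqrt2\sqrt{m/32}\le R(m).
\]
Hence $I$ is tame. \qed

\subsection{Notation and a High-Probability Event}

Fix a partition into tame intervals $I_1,\dots,I_L$. Every epoch has $\Psi(n)\ge\Rb$, because $n$ only decreases. Therefore, for all lengths $m\le n$,
\begin{equation}\label{eq:p}
\frac m{p_m}=\frac{nR(m)}{R(n)}\le n,\qquad \frac Tm\,p_mR(m)=\Psi(n),\qquad \frac{R(m)}{p_m}=\frac{TR(m)^2}{m\Psi(n)}\le\frac{\Rb^2}{\Psi(n)}\le\Psi(n).
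\end{equation}
Since $\ell\ge64$ and $R(m)\ge\sqrt m$, we also have
\begin{equation}\label{eq:tau}
\sqrt{\ell m}\le\tau(m)/8,\qquad5R(m)\le\tau(m)/8 .
\end{equation}

Let $F_s$ and $F_s^*$ be the averages of $f_t$ and $f_t^*$ over the rounds of step $s$, and extend $F_s$ linearly to policies. Put
\[
e_s=F_s^*-F_s(\pi_s)\in[0,1],\qquad e(W)=\sum_{s\in W}e_s .
\]
Let $a_{s,i}$ be the proposal of lane $i$ in step $s$. If it is played in round $t$, let $g_{s,i}=f_t^*-f_t(a_{s,i})\ge0$.

For every step $s$ but the last, let $\nu_s$ be the average of $\|f_{t+\Lambda}-f_t\|_\infty$ over the rounds $t$ of step $s$. It bounds both $\|F_{s+1}-F_s\|_\infty$ and $|F_{s+1}^*-F_s^*|$. Each increment $f_{t+1}-f_t$ occurs in at most $\Lambda$ of the differences, so $\sum_s\nu_s\le V_T$.

A window $W$ of length $m$ is
\begin{itemize}
\item \emph{clean} if all its rounds lie in one $I_j$;
\item \emph{complete} if its last step belongs to its epoch;
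\item \emph{lagging} if it is complete and $e(W)\ge\tau(m)/2$;
\item \emph{heavy} if it is complete and clean and $e(W)\ge2\tau(m)$.
\end{itemize}
In an epoch, at most $L-1$ complete windows of each length fail to be clean. For the analysis, a scout in a clean window that is recalled or discarded is continued to the end of the window, with independent imaginary outcomes from the rounds assigned to its lane. It is \emph{sound} if this full run has dynamic regret at most $5R(m)$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] For every lane $i$ and every interval $W$ of steps,
\begin{align*}
\Big|\sum_{s\in W}\big(r_{s,0}-F_s(\pi_s)\big)\Big|&\le\sqrt{\ell|W|},&
\Big|\sum_{s\in W}\big(r_{s,i}-F_s(a_{s,i})\big)\Big|&\le\sqrt{\ell|W|},\\
\Big|\sum_{s\in W}\big(r_{s,i}+g_{s,i}-F_s^*\big)\Big|&\le2\sqrt{\ell|W|},&
\Big|\sum_{s\in W:\ i\text{ idle}}(r_{s,0}-r_{s,i})\Big|&\le2\sqrt{\ell|W|}.
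\end{align*}
\item[(b)] Every scouted clean window has a sound scout.
\item[(c)] In every epoch and for every length $m\le n$, any $\lceil\ell/p_m\rceil$ successive members of the list of complete clean windows include a scouted one.
\item[(d)] In every epoch and for every length $m\le n$, consider the windows that are started, or those that are lagging, or those that are heavy. If the family has $N$ members, of which $N'$ are scouted, then $p_mN/2-\ell\le N'\le2p_mN+\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the past and the proposals, each lane receives a uniformly random round of the step. Whether a lane is idle is decided before the proposals are drawn. Hence all four summands are martingale differences, with conditional ranges of length $1$, $1$, $2$ and $2$. By the Azuma--Hoeffding inequality each bound fails with probability at most $2e^{-2\ell}$. There are at most $T^2$ pairs $(i,W)$.

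(b) Condition on the history at the launch and on the random orders in the steps of the window. The $\ell$ full runs are then independent, and each faces a fixed subsequence of a tame interval. All are unsound with probability at most $2^{-\ell}$. At most $T$ windows are ever started.

(c) Given the start of the epoch, the list of clean windows is fixed, and we may draw their coins in advance. The complete ones form an initial segment of this list. The failure probability is at most $T(1-p_m)^{\ell/p_m}\le Te^{-\ell}$.

(d) Let $\chi_j$ be the coin of the $j$th window of length $m$, and let $Y_j$ indicate that this window belongs to the family. Until the window is over, nothing that happens in its $\ell$ lanes is used by another lane or by the counter. Nor does it affect the models. So, given the history before the coin is drawn, $\chi_j$ is independent of the policies $\pi_s$ during the window together with the event that the epoch reaches the window's last step. In particular, $\chi_j$ is conditionally independent of $Y_j$.

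Since $\E e^{\chi_j}\le e^{2p_m}$ and $\E e^{-\chi_j}\le e^{-p_m/2}$, the partial products of $\exp(Y_j(\chi_j-2p_m))$ and of $\exp(Y_j(p_m/2-\chi_j))$ are supermartingales. By Markov's inequality each of the two bounds fails with probability at most $e^{-\ell}$.

There are at most $T^2$ pairs of an epoch and a length. The total failure probability is at most $16T^32^{-\ell}\le\delta$.
\end{proof}

From now on we work on this event.

\begin{lemma}\label{lem:scout}
Let $W$ be a complete scouted window of length $m$.
\begin{enumerate}
\item[(i)] The score of a report from lane $i$ is at most $m^{-1}\sum_{s\in W}F_s(a_{s,i})$. If $W$ is a win, then $W$ is lagging.
\item[(ii)] If $W$ is clean, some report has score at least $m^{-1}\big(\sum_{s\in W}F_s^*-\tau(m)\big)$. If $W$ is heavy, then $W$ is a win.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is immediate from (a). By (a), \eqref{eq:tau} and $F_s\le F_s^*$, any lane leads the main lane over $W$ by at most $e(W)+\tau(m)/4$. A win therefore forces $e(W)\ge3\tau(m)/4$.

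(ii) By (b) there is a sound scout, say in lane $i$. On every prefix $W'$ of $W$ that it actually plays, (a) gives
\[
\sum_{s\in W'}r_{s,i}\ge\sum_{s\in W'}F_s^*-5R(m)-2\sqrt{\ell m},\qquad \sum_{s\in W'}r_{s,0}\le\sum_{s\in W'}F_s^*-e(W')+\sqrt{\ell m}.
\]
By \eqref{eq:tau}, its lead over the main lane is at least $e(W')-\tau(m)/2$. So it is never recalled. Taking $W'=W$ gives both claims.
\end{proof}

\subsection{The Regret of the Main Lane}

Fix an epoch with parameter $n$. Let $E$ be the sum of $e_s$ over the epoch, and let $G$ be the final value of its counter.

\begin{lemma}\label{lem:reports}
$E\le10\ell^3\big(\Psi(n)+LR(n)+nV_T\big)$.
\end{lemma}

\begin{proof}
Let $v_s=\sum_{s-5\ell n\le u<s}\nu_u$, so that $\sum_sv_s\le5\ell nV_T$. Put $k_m=\lceil\ell/p_m\rceil\le2\ell/p_m$. Call step $s$ \emph{served at length $m$} if at least $2k_m$ windows of length $m$ have ended before $s$ in this epoch, and at least half of the last $2k_m$ are clean.

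Suppose $s$ is served at length $m$. By \eqref{eq:p}, these $2k_m$ windows lie within the preceding $(2k_m+1)m\le5\ell n$ steps. By (c), a clean one was scouted. By Lemma~\ref{lem:scout}(ii), some available report has score at least $F_s^*-v_s-\tau(m)/m$. By Lemma~\ref{lem:scout}(i), the selected report has score at most $F_s(\pi_s)+v_s$. Hence
\begin{equation}\label{eq:served}
e_s\le\tau(m)/m+2v_s .
\end{equation}

Next we count the steps that are not served at length $m$. At most $2k_mm\le4\ell m/p_m$ come too early. Each of the others has more than $k_m$ unclean windows among its last $2k_m$. There are fewer than $L$ unclean windows, and each is among the last $2k_m$ for at most $2k_mm$ steps. So there are at most $2mL$ such steps.

If $s$ is served at every length up to $n$, use \eqref{eq:served} with $m=n$. Otherwise let $m$ be the least length at which it is not served. Then $e_s\le2\tau(m)/m+2v_s$. This is trivial for $m=1$, and follows from \eqref{eq:served} at length $m/2$ for $m>1$. Summing over $s$ and using \eqref{eq:p},
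\begin{align*}
E&\le\frac{T\tau(n)}n+10\ell nV_T+\sum_{m\le n}\frac{2\tau(m)}m\Big(\frac{4\ell m}{p_m}+2mL\Big)\\
&\le\ell\Psi(n)+10\ell nV_T+8\ell^3\Psi(n)+4\ell^2LR(n),
\end{align*}
where the sum runs over lengths.
\end{proof}

\begin{lemma}\label{lem:counter}
$G\le4E+\ell^2\Psi(n)$, and $E\le8\ell G+10\ell^3\big(\Psi(n)+\Psi(T/L)\big)$.
\end{lemma}

\begin{proof}
Since $e_s\ge0$, at most $2E/\tau(m)$ windows of length $m$ are lagging. Every win is a scouted lagging window. By (d) and \eqref{eq:p}, length $m$ contributes to $G$ at most
\[
\frac{R(m)}{p_m}\Big(\frac{4p_mE}{\tau(m)}+\ell\Big)\le\frac{4E}\ell+\ell\Psi(n).
\]
Summing over lengths proves the first inequality.

Let $N_m$ be the number of heavy windows of length $m$. Every scouted heavy window is a win, so (d) gives $G\ge\sum_m(R(m)/p_m)(p_mN_m/2-\ell)$. By \eqref{eq:p},
\begin{equation}\label{eq:heavy}
\sum_{W\text{ heavy}}\tau(|W|)=\ell\sum_mN_mR(m)\le2\ell G+2\ell^3\Psi(n).
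\end{equation}
Every complete clean window $W$ satisfies
\begin{equation}\label{eq:tree}
e(W)\le2\tau(|W|)+4\sum_{W'\subseteq W,\ W'\text{ heavy}}\tau(|W'|).
\end{equation}
This is clear if $W$ is not heavy. If $W$ is heavy, then $|W|>1$ because $e_s\le1$. Apply \eqref{eq:tree} inductively to the two halves of $W$, and absorb the resulting $4\tau(|W|/2)$ into the term $W'=W$.

Fewer than $L$ steps of the epoch meet more than one $I_j$. The other steps are partitioned by the maximal complete clean windows. At most $T/n$ of these have length $n$. The steps of the epoch inside $I_j$ form an interval, so $I_j$ contains at most two maximal windows of each shorter length. Also $R(y)\le(1+y/x)R(x)$ for all $x,y\ge1$. With $x=T/L$ this gives $\sum_jR(|I_j|)\le2\Psi(T/L)$. Summing \eqref{eq:tree} over the maximal windows and using \eqref{eq:heavy},
\[
E\le L+2\ell\Psi(n)+8\ell^2\Psi(T/L)+8\ell G+8\ell^3\Psi(n).
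\]
Since $L\le\Psi(T/L)$, the second inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\parag{Every epoch has $\Psi(n)\le2U$.} For the first epoch, either $\Psi(2n)<\Rb$, or $2n>T$ and $\Psi(2n)\le\Psi(T)\le\Rb$. In both cases $\Psi(n)\le2\Rb$.

Suppose an epoch has $n\le T/L$ and $nV_T\le\Psi(n)$; both hold when $n=1$. Then $LR(n)\le\Psi(n)$, so Lemma~\ref{lem:reports} gives $E\le30\ell^3\Psi(n)$. Lemma~\ref{lem:counter} gives $G\le121\ell^3\Psi(n)$, and the threshold is not crossed. So if $n$ is halved, one of the two conditions fails.
\begin{itemize}
\item If $n>T/L$, then $\Psi(n)\le\Psi(T/L)\le U$.
\item If $nV_T>\Psi(n)$, then $\Psi(x)\ge\Psi(n)$ for $x\le n$ and $xV_T\ge\Psi(n)$ for $x\ge n$. Again $\Psi(n)\le U$.
\end{itemize}
In either case $\Psi(n/2)\le2U$.

\parag{Main lane.} One step adds at most $\ell\Psi(n)$ to the counter, by \eqref{eq:p}. So every epoch ends with $G\le126\ell^3\Psi(n)$, and Lemma~\ref{lem:counter} gives $E=O(\ell^4U)$. There are at most $\ell$ epochs, so $\sum_se_s=O(\ell^5U)$.

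\parag{Scouts.} By the recall rule, each scout earns at most $\tau(m)+1\le2\tau(m)$ less than the main lane over the steps it plays. By (d), a lane of length $m$ hosts at most $4p_mT/m+\ell$ scouts in an epoch. By \eqref{eq:p} and $R(m)\le\Psi(n)$, its total deficit in the epoch is at most $8\ell\Psi(n)+2\ell^2\Psi(n)=O(\ell^2U)$.

\parag{Total.} For each lane $i$, applying (a) to the interval of all steps gives
\[
\sum_sg_{s,i}\le\sum_s(F_s^*-r_{s,i})+2\sqrt{\ell T}\le\sum_se_s+\sum_{s:\ i\text{ not idle}}(r_{s,0}-r_{s,i})+5\sqrt{\ell T}.
\]
This is $O(\ell^5U)$, since $\sqrt T\le\Rb$. Sum over the $\Lambda\le\ell^2$ lanes and add the fewer than $\Lambda$ leftover rounds. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

Partition the rounds greedily into maximal intervals $I=[t_1,t_2]$ such that
\[
|I|\Big(\sum_{t=t_1}^{t_2-1}\hel(M_t,M_{t+1})\Big)^2\le\frac1{32}.
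\]
Each is tame, by the triangle inequality and Lemma~\ref{lem:tame} with $M=M_{t_1}$. For every interval $I_j$ but the last, let $\eta_j=\sum_{t\in I_j}\hel(M_t,M_{t+1})$. Maximality gives $(|I_j|+1)\eta_j^2>1/32$, so $1<4|I_j|^{1/3}\eta_j^{2/3}$. By H\"older's inequality,
\[
L\le1+4T^{1/3}\Delta_\hel^{2/3}\le5T/n_\hel .
\]
Hence $\Psi(T/L)\le5\Psi(n_\hel)$. Since $n_\hel^{3/2}\Delta_\hel\le T$, we also have $n_\hel V_T\le\sqrt2\,T/\sqrt{n_\hel}\le\sqrt2\,\Psi(n_\hel)$. So $U=O(\Psi(n_\hel)+\Rb)$.

For total variation, use maximal intervals with $|I|\sum_{t=t_1}^{t_2-1}\tv(M_t,M_{t+1})\le1/32$. They are tame because $\hel^2\le\tv$. The same argument with the Cauchy--Schwarz inequality gives $L\le1+8\sqrt{T\Delta_\tv}\le9T/n_\tv$. Also $n_\tv V_T\le T/n_\tv\le\Psi(n_\tv)$. So $U=O(\Psi(n_\tv)+\Rb)$. Apply Theorem~\ref{thm:general} to the better of the two partitions.

To bound $\Rb$, let $x=T^{2/3}$ and note that $\Psi(x)\ge T/\sqrt x=x$. For $m\le x$, the inequality $R(m)\le m$ gives
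\[
R(m)\sqrt{T/m}\le\sqrt{TR(x)}=\sqrt{x\Psi(x)}\le\Psi(x).
\]
For $x\le m\le T$ we have $R(m)\sqrt{T/m}\le\Psi(m)\le\Psi(x)$. The last claim of Theorem~\ref{thm:main} follows from the definition of $\Rb$ and $\Psi(T)=R(T)$.

For Corollary~\ref{cor}, take the rate $R(n)=\min\{n,C\sqrt n+D\}$. It satisfies $R(n)\le(C+\sqrt D)\sqrt n$, so $\Psi(T)\le\Rb\le(C+\sqrt D)\sqrt T$. If $n_\hel<T$, then $\Psi(n_\hel)\le C\Delta_\hel^{1/3}T^{2/3}+D\Delta_\hel^{2/3}T^{1/3}$. \qed

\section{Analysis of the Lower Bound}\label{app:lower}

\parag{The stationary learner.} Spend one round to see the label. For each $(i,j)$, alternate between the probes $(i,j,0)$ and $(i,j,1)$ until one of them pays, which reveals $u_{ij}$ exactly. Then play $z$ forever. The expected time before committing is at most $1+2q^2/\varepsilon\le N$, and each round costs at most $\gamma$. The expected regret over $m$ rounds is thus at most $\gamma\min\{m,N\}$. This is at most $R(m)$, by monotonicity of $R(m)/m$ when $m\le N$ and of $R$ when $m\ge N$.

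\parag{The hard sequence.} Let $q=\lceil\log_2(8T)\rceil$, and let $n\ge1$ be an integer. Draw $z$ uniformly from $\{0,1\}^q$. Cut the horizon into periods of $n$ rounds, the last possibly shorter. In each period, independently, draw $u$ uniformly among the matrices with secret $z$.

There are at most $T/n$ changes. Each affects only the probes, moving some means between $0$ and $\varepsilon\le1/n$. So every realization satisfies
\begin{equation}\label{eq:budget}
V_T=\Delta_\tv\le Tn^{-2},\qquad\Delta_\hel\le Tn^{-3/2}.
\end{equation}

\parag{The secret stays hidden.} Draw independent coins $\xi_t\sim\mathrm{Bernoulli}(\varepsilon)$, and let the probe $(i,j,y)$ pay $\xi_t\mathbf 1\{u_{ij}=y\}$ in round $t$. Let $\mathcal E$ be the event that every period has fewer than $q$ rounds with $\xi_t=1$. Then
\[
\Pr(\mathcal E^c)\le T(n\varepsilon)^q\le T2^{-q}\le1/8 .
\]
Fix coins in $\mathcal E$ and the random seed of the algorithm. Consider the modified experiment in which every candidate pays $0$.

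In this experiment, the feedback depends on $u$ only through the entries probed in rounds with $\xi_t=1$. Reveal these entries one at a time, as they are needed. At most $q-1$ are revealed in each period. So whenever a new entry is revealed, another entry of its row is still hidden. Given $z$ and all entries revealed earlier, the new entry is therefore a fair bit. It follows that the sequence of arms played in the modified experiment is independent of $z$. It contains the candidate $z$ with probability at most $T2^{-q}\le1/8$.

The true and modified experiments agree until $z$ is first played. Hence, with probability at least $3/4$, the algorithm never plays $z$. On this event it loses at least $\gamma-\varepsilon\ge\gamma/2$ in every round. Since $R(N)\ge R(n)$,
\[
\E[\DReg_T]\ge\frac38\gamma T\ge\frac{\Psi(n)}{96q^4}.
\]
Some fixed sequence of models attains at least this average.

Finally, take $n=\lceil x\rceil$ with $x=(T/\Delta)^{2/3}$ or $x=(T/\Delta)^{1/2}$. By \eqref{eq:budget} the corresponding path length is at most $\Delta$, and $\Psi(n)\ge\Psi(2x)\ge\Psi(x)/2$. This proves Theorem~\ref{thm:lower}. \qed

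\section{Analysis for MNL Mixture MDP}\label{app:mnl}

For known rewards, the following stationary bound is due to~\cite{LZZZ}. We need it for unknown rewards seen through the bits $y_h$, so we include a proof. It uses standard arguments for optimistic maximum likelihood~\cite{LCSJ}.

\begin{lemma}\label{lem:mnl}
For the stationary problem there is a learner that sees only states, actions and bits, and has expected regret $\Ot(dH^2\sqrt m+\kappa^{-1}d^2H^2)$ over $m$ episodes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mnl}]
Bernoulli laws with means $p,p'\in[1/4,3/4]$ satisfy $\hel^2\le(p-p')^2$. By Lemmas~\ref{lem:chain} and~\ref{lem:expfam}, two episode models with parameters $(\theta_h,w_h)_h$ and $(\theta_h',w_h')_h$ satisfy
\begin{equation}\label{eq:episode}
\hel^2\le\frac14\sum_{h=1}^H\big(\|\theta_h-\theta_h'\|_2^2+\|w_h-w_h'\|_2^2\big).
\end{equation}
Hence $\Delta_\hel\le\Delta$. A policy of value $v$ has mean outcome reward $1/4+v/(2H)$, so regret in the MDP is $2H$ times regret in the sense of Section~\ref{sec:general}. By Lemma~\ref{lem:mnl}, Corollary~\ref{cor} applies with $T=K$, $C=\Ot(dH)$ and $D=\Ot(\kappa^{-1}d^2H)$. Multiply its bound by $2H$.
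\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mnl}]
Let $\mathcal N$ be a $1/(Hm^2)$-net of the admissible pairs $\vartheta=(\theta,w)$, consisting of admissible pairs, with $\ln|\mathcal N|=O(d\ln(2SHm))$. By \eqref{eq:episode}, moving the true parameters to the net changes each episode model by at most $m^{-2}$ in total variation. This changes the expected regret by $O(H)$. So assume that the true pairs $\vartheta_h$ lie in $\mathcal N$.

\parag{Confidence sets.} Let $\beta=\ln(2Hm|\mathcal N|)$. Let $\mathcal L_h^k(\vartheta)$ be the log-likelihood of the stage-$h$ pairs (bit, next state) in the episodes before $k$. Let $\mathcal C_h^k\subseteq\mathcal N$ contain the pairs whose log-likelihood is within $\beta$ of the maximum. In episode $k$, choose $(\vartheta_h^k)_h\in\prod_h\mathcal C_h^k$ with the largest optimal value, and play its optimal policy.

Let $\hel_{h,j}(\vartheta)$ be the Hellinger distance between the laws of (bit, next state) under $\vartheta$ and $\vartheta_h$, at the state and action visited in stage $h$ of episode $j$. Write $Z_k=\mathcal L_h^k(\vartheta)-\mathcal L_h^k(\vartheta_h)$. Both $\exp(Z_k)$ and $\exp(Z_k/2+\sum_{j<k}\hel_{h,j}^2(\vartheta))$ are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-1/m$, for all $k$ and $h$,
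\begin{equation}\label{eq:conf}
\vartheta_h\in\mathcal C_h^k,\qquad\sum_{j<k}\hel_{h,j}^2(\vartheta_h^k)\le3\beta/2 .
\end{equation}

\parag{One stage.} Fix a stage, a state and an action. Let $(\theta,w)$ be the true pair, $(\theta',w')$ another pair, and $b$ their difference. Put
\[
\Sigma=\mathrm{diag}\big(\phi\phi^\top,\ \mathrm{Cov}_{p_w}(\psi)\big)\preceq I,\qquad X=\ln(p_{w'}/p_w).
\]
With moments taken under $p_w$, let $\rho=b^\top\Sigma b=(\phi^\top(\theta'-\theta))^2+\Var X$. We have $|X|\le4S$ and $|1-e^{x/2}|\ge|x|/(2+|x|)$ for all real $x$. So
\[
\hel^2(p_{w'},p_w)=\tfrac12\E(1-e^{X/2})^2\ge\Var X/(72S^2).
\]
The laws of the bits are at total variation distance $|\phi^\top(\theta'-\theta)|/2$. Hellinger distance does not increase under marginalization, so the distance between the joint laws satisfies
\begin{equation}\label{eq:rho}
\rho\le80S^2\,\hel^2 .
\end{equation}

In the other direction, $\tv(p_{w'},p_w)=\E(1-e^X)^+\le\sqrt{\Var X}+|\E X|$. By Taylor's theorem for the log-partition function, $|\E X|$ is half the variance of $\psi^\top(w'-w)$ under $p_{\tilde w}$, for some $\tilde w$ between $w$ and $w'$. Since $p_{\tilde w}\le1\le p_w/\kappa$, we get $|\E X|\le\Var X/\kappa$. Therefore
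\begin{equation}\label{eq:stage}
|\phi^\top(\theta'-\theta)|+H\,\tv(p_{w'},p_w)\le2H\big(\sqrt\rho+\rho/\kappa\big).
\end{equation}

\parag{Summation.} Fix $h$. Let $b_k=\vartheta_h^k-\vartheta_h$, and let $\Sigma_k$ and $\rho_k$ be the quantities above at the state and action visited in episode $k$. Put $A_k=I+\sum_{j<k}\Sigma_j$. When \eqref{eq:conf} holds for episode $k$, \eqref{eq:rho} gives $b_k^\top A_kb_k\le8S^2+120S^2\beta$. Hence $\rho_k=O(S^2\beta)\,\mathrm{tr}(A_k^{-1}\Sigma_k)$.

The eigenvalues of $A_k^{-1/2}\Sigma_kA_k^{-1/2}$ lie in $[0,1]$, where $x\le2\ln(1+x)$. So
\[
\sum_{k\le m}\mathrm{tr}(A_k^{-1}\Sigma_k)\le2\ln\det A_{m+1}\le4d\ln(1+m).
\]
Over the episodes in which \eqref{eq:conf} holds, we thus have $\sum_k\rho_k=\Ot(d^2)$ and $\sum_k\sqrt{\rho_k}=\Ot(d\sqrt m)$.

Whether \eqref{eq:conf} holds for episode $k$ and all $h$ is determined before that episode. When it does, the regret of the episode is at most the difference between the values of the played policy in the chosen model and in the true model. Telescoping over stages bounds this difference by the conditional expectation of the sum over $h$ of the left side of \eqref{eq:stage}. Summing over $k$ and $h$ gives the stated bound. Failure of \eqref{eq:conf} contributes at most $H$ in expectation.
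\end{proof}

\section{Technical Lemmas}

Both lemmas are standard.

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite sequence. Suppose that, for every history, their conditional laws of the $i$th term are at squared Hellinger distance at most $\epsilon_i$. Then $\hel^2(P,Q)\le\sum_i\epsilon_i$.
\end{lemma}
\begin{proof}
We may assume $\epsilon_i\le1$. Integrating out the terms from last to first gives $\int\sqrt{dP\,dQ}\ge\prod_i(1-\epsilon_i)\ge1-\sum_i\epsilon_i$.
\end{proof}

\begin{lemma}\label{lem:expfam}
Let $P_w$ have density $\exp(w^\top\psi-A(w))$ with respect to a finite measure, where $\|\psi\|_2\le1$. Then $\hel^2(P_w,P_{w'})\le\|w-w'\|_2^2/8$.
\end{lemma}
\begin{proof}
Since $\nabla^2A=\mathrm{Cov}(\psi)\preceq I$,
\[
\int\sqrt{dP_w\,dP_{w'}}=\exp\Big(A\big(\tfrac{w+w'}2\big)-\tfrac{A(w)+A(w')}2\Big)\ge\exp\big(-\|w-w'\|_2^2/8\big)\ge1-\|w-w'\|_2^2/8 .\qedhere
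\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{CSZ} W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu, ``Hedging the drift: Learning to optimize under nonstationarity,'' \emph{Management Science}, vol.~68, no.~3, 2022.
\bibitem{RVC} Y.~Russac, C.~Vernade, and O.~Capp\'e, ``Weighted linear bandits for non-stationary environments,'' in \emph{NeurIPS}, 2019.
\bibitem{ZZJZ} P.~Zhao, L.~Zhang, Y.~Jiang, and Z.-H. Zhou, ``A simple approach for non-stationary linear bandits,'' in \emph{AISTATS}, 2020.
\bibitem{WZZ} J.~Wang, P.~Zhao, and Z.-H. Zhou, ``Revisiting weighted strategy for non-stationary parametric bandits and MDPs,'' arXiv:2601.01069, 2026.
\bibitem{WL} C.-Y. Wei and H.~Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{COLT}, 2021.
\bibitem{LO} J.~Lee and M.~Oh, ``Nonstationary generalized linear bandits with discounted online mirror descent,'' arXiv:2605.25590, 2026.
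\bibitem{BGZ14} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Stochastic multi-armed-bandit problem with non-stationary rewards,'' in \emph{NeurIPS}, 2014.
\bibitem{ZZ} P.~Zhao and L.~Zhang, ``Non-stationary linear bandits revisited,'' arXiv:2103.05324, 2021.
\bibitem{HYZZ} Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou, ``Dynamic regret for non-stationary linear bandits via misspecification reductions,'' arXiv:2607.02891, 2026.
\bibitem{FRAC} L.~Faury, Y.~Russac, M.~Abeille, and C.~Calauz\`enes, ``Regret bounds for generalized linear bandits under parameter drift,'' arXiv:2103.05750, 2021.
\bibitem{RFCG} Y.~Russac, L.~Faury, O.~Capp\'e, and A.~Garivier, ``Self-concordant analysis of generalized linear bandits with forgetting,'' in \emph{AISTATS}, 2021.
\bibitem{FACF} L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq, ``Improved optimistic algorithms for logistic bandits,'' in \emph{ICML}, 2020.
\bibitem{ZXZS} Y.-J. Zhang, S.-A. Xu, P.~Zhao, and M.~Sugiyama, ``Generalized linear bandits: Almost optimal regret with one-pass update,'' in \emph{NeurIPS}, 2025.
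\bibitem{HO} T.~Hwang and M.~Oh, ``Model-based reinforcement learning with multinomial logistic function approximation,'' in \emph{AAAI}, 2023.
\bibitem{LZZZ} L.-F. Li, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou, ``Provably efficient reinforcement learning with multinomial logit function approximation,'' in \emph{NeurIPS}, 2024.
\bibitem{BGR} P.~Boudart, P.~Gaillard, and A.~Rudi, ``Minimax optimal variance-aware regret bounds for multinomial logistic MDPs,'' arXiv:2605.19768, 2026.
\bibitem{FKQR} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin, ``The statistical complexity of interactive decision making,'' arXiv:2112.13487, 2021.
\bibitem{FRSS} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan, ``On the complexity of adversarial decision making,'' in \emph{NeurIPS}, 2022.
\bibitem{BGZ15} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol.~63, no.~5, 2015.
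\bibitem{AGO} P.~Auer, P.~Gajane, and R.~Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{COLT}, 2019.
\bibitem{CLLW} Y.~Chen, C.-W. Lee, H.~Luo, and C.-Y. Wei, ``A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free,'' in \emph{COLT}, 2019.
\bibitem{Zha} M.~Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{AKS} K.~Amin, M.~Kearns, and U.~Syed, ``Bandits, query learning, and the haystack dimension,'' in \emph{COLT}, 2011.
\bibitem{JZ} K.-S. Jun and C.~Zhang, ``Crush optimism with pessimism: Structured bandits beyond asymptotic optimality,'' in \emph{NeurIPS}, 2020.
\bibitem{GM} A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{ALT}, 2011.
\bibitem{LCSJ} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin, ``When is partially observable reinforcement learning not scary?'' in \emph{COLT}, 2022.
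\end{thebibliography}

\end{document}
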